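# On starting values for neighbourhood coordinate descent in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Summary

Neighbourhood coordinate descent must be started from a positive definite matrix that agrees with the empirical covariance matrix on the diagonal and the edges. Højsgaard and Lauritzen construct one when the data are in general position and the colouring number of the graph does not exceed the degrees of freedom. We remove both assumptions. After a change to one entry of the update, the algorithm finds a starting value whenever one exists. For bounded degree and a well-conditioned estimate, the expected number of rounds is logarithmic in the dimension. We also give a starting value in closed form under a local condition that is weaker than the colouring condition. On regular triangle-free graphs of large degree with weakly dependent variables, it succeeds with high probability from about half as many observations.

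## 1. Introduction

Neighbourhood coordinate descent computes the maximum likelihood estimate in a Gaussian graphical model by repeatedly regressing a variable on its neighbours (Hastie et al., 2009, §17.3.1). It is the graphical lasso without a penalty (Banerjee et al., 2008; Friedman et al., 2008). When there are more variables than observations, the empirical covariance matrix $S$ is singular, and a dually feasible starting value has to be found.

The closest earlier result is Corollary 1 of Højsgaard and Lauritzen (2024). Suppose that $S$ has rank $f$, that all its $f\times f$ principal submatrices are nonsingular, and that the graph has colouring number at most $f$. Then one suitably ordered round of updates turns $S$ into a starting value. This makes constructive the existence results of Ben-David (2015) and Gross and Sullivant (2018).

The estimate is known to exist much more widely (Uhler, 2012; Blekherman and Sinn, 2019; Bernstein et al., 2024; see Bernstein, 2026, for a survey). For example, the complete bipartite graph $K_{k,k}$ has colouring number $k+1$, but about $2k^{1/2}$ observations suffice. In this gap, the updates started at $S$ never produce a nonsingular matrix.

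This article makes two contributions. First, we close the gap. Theorem 1 and Corollary 1 show that a modified update finds a starting value for every graph and every $S$ for which one exists. With vertices visited at random, the expected number of rounds is
$$O\{m\kappa^2\log(2m\kappa)\log(2d\kappa)\},$$
where $d$ is the number of variables, $m-1$ is the maximal degree, and $\kappa$ is at most the condition number of the fitted correlation matrix. A round costs the same as for the original algorithm. Second, Theorem 2 gives a formula for a starting value that covers every case treated by Højsgaard and Lauritzen. Theorem 3 shows that it also applies to samples well below the colouring number.

A feasible matrix can also be obtained by interior point methods (Vandenberghe et al., 1998). These depend more mildly on conditioning, but solve Newton systems that couple all the edges. Another possibility is to run iterative proportional scaling (Speed and Kiiveri, 1986) nearly to convergence and then reset the prescribed entries. Our aim is to stay within the neighbourhood regressions that make the dual algorithm cheap. We borrow the initial value $S+\tau I$ from Banerjee et al. (2008), and the idea of keeping Schur complements away from zero from the row-by-row method of Wen et al. (2009). The objective is an exact penalty in the sense of Han and Mangasarian (1979), and we deduce convergence from an error bound, as in Luo and Tseng (1993). The main work is to prove such a bound globally, for a nonconvex objective, with a constant free of $d$.

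## 2. The dual problem and the colouring condition

Let $\mathcal G=(V,E)$ be a simple undirected graph with $|V|=d$. Write $\operatorname{bd}(u)$ for the neighbours of $u$, and put $\operatorname{cl}(u)=\operatorname{bd}(u)\cup\{u\}$ and $m=\max_u|\operatorname{cl}(u)|$. The coordinate vectors are denoted by $e_u$. Throughout, $S$ is positive semidefinite and scaled to have unit diagonal.

A matrix is *dually feasible* if it is positive definite and agrees with $S$ on the diagonal and on $E$. The maximum likelihood estimate $\hat\Sigma$ exists if and only if there is such a matrix. It is then the unique dually feasible matrix whose inverse $\hat K$ vanishes on the non-edges (Dempster, 1972; Grone et al., 1984). When it exists, we put
$$\lambda=\lambda_{\max}(\hat\Sigma),\qquad M=\max_u\hat K_{uu},\qquad \kappa=\lambda M .$$
Both $\lambda$ and $M$ are at least one, and $\kappa\le\lambda_{\max}(\hat\Sigma)/\lambda_{\min}(\hat\Sigma)$.

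For a vertex $u$, let $b=\operatorname{bd}(u)$ and $r=V\setminus\operatorname{cl}(u)$. The update $D_u$ of neighbourhood coordinate descent replaces $\Sigma_{ru}$ and its transpose according to
$$\tilde\Sigma_{ru}=\Sigma_{rb}(\Sigma_{bb})^{-1}S_{bu}.\tag{1}$$
A generalized inverse is used if necessary, and the right-hand side is zero if $b$ is empty.

We say that $S$ has *generic rank* $f$ if it has rank $f$ and all its $f\times f$ principal submatrices are nonsingular. The *colouring number* $\operatorname{col}(\mathcal G)$ is the least $k$ for which the vertices can be ordered so that each has fewer than $k$ later neighbours. Equivalently, it is one more than the largest minimal degree of a subgraph. The following observation shows that the original updates cannot go beyond it.

**Proposition 1.** *If $S$ has generic rank $f<\operatorname{col}(\mathcal G)$, every matrix obtained from $S$ by a sequence of updates $D_u$ is singular.*

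*Proof.* Let $V_0$ induce a subgraph of minimal degree at least $f$. Then $|V_0|>f$, so $S_{V_0V_0}$ is singular. Let $\Sigma$ be a covariance matrix with this principal submatrix. An update at $u\notin V_0$ preserves the submatrix. If $u\in V_0$, then under $\Sigma$ the variable $X_u$ is a linear function of $f$ of its neighbours in $V_0$, so $D_u\Sigma=\Sigma$. ∎

## 3. A starting value whenever one exists

### 3.1. The modified update

Fix $0<\tau\le1/8$. Let $\mathcal S$ be the set of positive definite $\Sigma$ with $\Sigma_{uv}=S_{uv}$ for $uv\in E$ and $\Sigma_{uu}\ge1$ for $u\in V$. It contains $S+\tau I$. For $\Sigma\in\mathcal S$, write $K=\Sigma^{-1}$ and
$$q_u=S_{ub}(\Sigma_{bb})^{-1}S_{bu},\qquad s_u=\Sigma_{uu}-q_u,\qquad \xi_u=\Sigma_{uu}-1,\qquad h_u=\xi_u/\Sigma_{uu}.$$
Here $s_u$ is the residual variance of $X_u$ given its neighbours, so $s_u\ge1/K_{uu}$.

The modified update $\tilde\Sigma=T_u\Sigma$ performs (1) and also sets
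$$\tilde\Sigma_{uu}=\max\{1,\;q_u/(1-\tau)\}.\tag{2}$$
Thus the variance of $X_u$ receives its required value, unless this would make the squared multiple correlation with the neighbours exceed $1-\tau$. After the update, the Schur complement at $u$ is
$$\tilde\Sigma_{uu}-q_u\ge\tau\tilde\Sigma_{uu}>0.\tag{3}$$
Hence $T_u$ maps $\mathcal S$ continuously into itself. An iterate is dually feasible precisely when its diagonal entries all equal one.

We measure progress by
$$F(\Sigma)=-\log\det\Sigma+\tau^{-1}\sum_u\log\Sigma_{uu},$$
and call $g_u=F(\Sigma)-F(T_u\Sigma)$ the *gain* at $u$. The Schur complement before the update is $1/K_{uu}$, so
$$g_u=\max_{x\ge1,\;x>q_u}\Big[\log\{K_{uu}(x-q_u)\}-\tau^{-1}\log(x/\Sigma_{uu})\Big].\tag{4}$$
Indeed, differentiation shows that (2) is the unique maximizer.

### 3.2. The gain from a single update

Put $L=3\log(m/\tau)$, so that $L>6$.

**Lemma 1.** *The following hold for every $\Sigma\in\mathcal S$ and $u\in V$.*

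*(a) $g_u\ge\log(s_uK_{uu})\ge0$, and $g_u=0$ implies $T_u\Sigma=\Sigma$.*

*(b) $\Sigma_{uu}K_{uu}\le\tau^{-1}\exp(1+g_u)$.*

*(c) If $g_u\le1/4$, then $\xi_u/s_u\ge h_u/(2\tau)-2g_u$.*

*(d) $\log\Sigma_{uu}\le L-1/2+g_u+g_u^*$, where $g_u^*$ is the largest gain at a neighbour of $u$, or zero if there is none.*

*Proof.* For (a), take $x=\Sigma_{uu}$ in (4). If $g_u=0$, this $x$ is the maximizer and $s_uK_{uu}=1$. The latter says that regression on the neighbours equals regression on all other variables, so (1) changes nothing either.

For (b), take $x=(1+\tau)\Sigma_{uu}$ and use $x-q_u\ge\tau\Sigma_{uu}$.

Part (c) is immediate if $s_u\le2\tau\Sigma_{uu}$. Otherwise let $z=\min(1,h_u/\tau)$ and $x=(1-\tau z)\Sigma_{uu}$. Then $x\ge1$ and $x-q_u\ge s_u(1-z/2)$, whence
$$g_u\ge\log(1-z/2)+z\ge(1-\log2)z\ge0.3z.$$
As $g_u\le1/4$, we must have $z<1$. So $h_u/\tau=z\le4g_u$, and the right-hand side in (c) is nonpositive.

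For (d), inequality (3) and $K_{uu}\ge1/\Sigma_{uu}$ give
$$g_u\ge\log\tau+(\tau^{-1}-1)\log(\Sigma_{uu}/\tilde\Sigma_{uu}),$$
so $\log\Sigma_{uu}\le\log\tilde\Sigma_{uu}+g_u+1$. Further, $(\Sigma_{bb})^{-1}\preceq K_{bb}$ and (b) yield
$$q_u\le\|S_{bu}\|^2\operatorname{tr}K_{bb}\le m^2\tau^{-1}\exp(1+g_u^*).$$
Since $\tilde\Sigma_{uu}\le\max(1,2q_u)$, we obtain $\log\Sigma_{uu}\le2+\log(2m^2/\tau)+g_u+g_u^*$. This implies (d) because $\tau\le1/8$. ∎

### 3.3. Comparison with the estimate

In Sections 3.3 and 3.4 we assume that $\hat\Sigma$ exists. We compare $\Sigma$ with $\hat\Sigma+\Xi/2$, where $\Xi=\operatorname{diag}(\xi_u)$. This matrix has the same entries on the edges as $\Sigma$, but half the excess variance. The next lemma allows some vertices to be left out of the comparison.

**Lemma 2.** *Let $\Sigma\in\mathcal S$, let $V=U\cup W$ be a partition, and put $\Omega=(\hat\Sigma+\Xi/2)_{WW}$. Then*
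$$\operatorname{tr}(\Omega^{-1}\Sigma_{WW})\le|W|+\kappa\Big(|U|+\sum_{u\in W}h_u\Big).$$

*Proof.* Let $H$ be diagonal, with entries $h_u$ on $W$ and $1$ on $U$, and put $K^H=(I-H)\hat K(I-H)$. For $x\in\mathbb R^W$ let $y_u=(1-h_u)x_u$. In
$$x^\top\Omega^{-1}x=\max_w\,(2w^\top x-w^\top\Omega w),$$
write $x=y+(x-y)$, and maximize the terms belonging to $\hat\Sigma_{WW}$ and to $\Xi_{WW}/2$ separately. This gives
$$x^\top\Omega^{-1}x\le y^\top(\hat\Sigma_{WW})^{-1}y+\sum_{u\in W}\frac{2h_ux_u^2}{\Sigma_{uu}}\le x^\top K^H_{WW}x+\sum_{u\in W}\frac{2h_ux_u^2}{\Sigma_{uu}}.$$
The matrix $K^H$ vanishes on the non-edges and on the rows and columns in $U$. Hence
$$\operatorname{tr}(\Omega^{-1}\Sigma_{WW})\le\operatorname{tr}\{K^H(\hat\Sigma+\Xi)\}+2\sum_{u\in W}h_u.$$
Now
$$\operatorname{tr}(K^H\hat\Sigma)=d-2\operatorname{tr}H+\operatorname{tr}(H\hat KH\hat\Sigma)\le d-2\operatorname{tr}H+\kappa\operatorname{tr}H^2,$$
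and $\operatorname{tr}(K^H\Xi)=\sum_{u\in W}\hat K_{uu}h_u(1-h_u)\le\kappa\sum_{u\in W}h_u(1-h_u)$. Adding these and using $d-2|U|\le|W|$ proves the lemma. ∎

Write $\mathcal E=F(\Sigma)-F(\hat\Sigma)$ and $g=\sum_ug_u$. Although $F$ is not convex, the gains control $\mathcal E$ on all of $\mathcal S$.

**Proposition 2.** *If $\tau\le1/(8\kappa)$, then for every $\Sigma\in\mathcal S$,*
$$\frac3{4\tau}\sum_u\log\Sigma_{uu}\;\le\;\mathcal E\;\le\;\frac{120\,m\lambda L}{\tau}\,g.\tag{5}$$

*Proof.* For the first inequality, take $W=V$ in Lemma 2. As $h_u\le\log\Sigma_{uu}$,
$$\log\det\Sigma-\log\det\Omega\le\operatorname{tr}(\Omega^{-1}\Sigma)-d\le\kappa\sum_u\log\Sigma_{uu}.$$
The inequalities of Hadamard and Bernoulli give
$$\log\det\Omega-\log\det\hat\Sigma=\log\det(I+\Xi^{1/2}\hat K\Xi^{1/2}/2)\le M\sum_u\log\Sigma_{uu}.$$
Since $\kappa+M\le1/(4\tau)$, the first inequality follows.

For the second, we set aside the vertices with large gain. Let $U=\{u:g_u>1/4\}$ and $W=V\setminus U$. Let $B$ consist of $U$ and all its neighbours, and let $A=V\setminus B$. Thus $\operatorname{cl}(u)\subseteq W$ for $u\in A$, and $|B|\le m|U|\le4mg$. Put
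$$Y=g+|B|\le5mg,\qquad\eta=\sum_{u\in A}h_u.$$
With $\Omega$ as in Lemma 2, define
$$K'=(\Sigma_{WW})^{-1},\quad\Theta=\Omega-\Sigma_{WW},\quad P=\operatorname{tr}(K'\Theta),\quad J=\operatorname{tr}(\Omega^{-1}\Theta K'\Theta).$$
Empty traces are zero and empty determinants are one. Since $\Omega^{-1}\Theta K'=K'-\Omega^{-1}$, Lemma 2 yields
$$0\le J=P+\operatorname{tr}(\Omega^{-1}\Sigma_{WW})-|W|\le P+\frac{\eta+Y}{8\tau}.\tag{6}$$

We next bound $P$ in terms of $J$. Let $\theta_u$ be column $u$ of $\Theta$. It vanishes at the neighbours of $u$ and equals $-\xi_u/2$ at $u$. From $\Omega\preceq\lambda\operatorname{diag}(\Sigma_{uu})_{u\in W}$ we get
$$\sum_{u\in W}\theta_u^\top K'\theta_u/\Sigma_{uu}\le\lambda J.\tag{7}$$
For $u\in A$, let $\alpha_u\in\mathbb R^W$ equal $1/s_u$ at $u$, equal $-(\Sigma_{bb})^{-1}S_{bu}/s_u$ on $b$, and vanish elsewhere. For $u\in W\setminus A$, let $\alpha_u=0$. Put $\rho_u=K'e_u-\alpha_u$.

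For $u\in A$ we have $\alpha_u^\top\Sigma_{WW}\alpha_u=1/s_u$. As $K'_{uu}\le K_{uu}$, Lemma 1(a) gives
$$\rho_u^\top\Sigma_{WW}\rho_u=K'_{uu}-1/s_u\le K_{uu}\{1-\exp(-g_u)\}\le K_{uu}g_u.$$
For $u\in W\setminus A$, the same quadratic form is $K'_{uu}\le K_{uu}$. By Lemma 1(b), $\Sigma_{uu}K_{uu}\le4/\tau$ on $W$, so
$$\sum_{u\in W}\Sigma_{uu}\,\rho_u^\top\Sigma_{WW}\rho_u\le4Y/\tau.\tag{8}$$
The Cauchy–Schwarz inequality, with (7) and (8), shows that
$$\sum_{u\in W}\theta_u^\top\rho_u\le2(\lambda JY/\tau)^{1/2}\le J/2+2\lambda Y/\tau.$$
By Lemma 1(c),
$$\sum_{u\in W}\theta_u^\top\alpha_u=-\sum_{u\in A}\frac{\xi_u}{2s_u}\le-\frac\eta{4\tau}+Y.$$
The two left-hand sides add up to $P$. Inserting the upper bound on $J$ from (6) and rearranging, we find
$$\tau P+3\eta/8\le(4\lambda+1/8+2\tau)Y\le35\lambda Y/8.$$
From (6) we also have $\tau P\ge-(\eta+Y)/8$. Therefore
$$\tau P\le5\lambda Y,\qquad\eta\le18\lambda Y.\tag{9}$$

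It remains to bound the two parts of $\mathcal E$. As $\hat\Sigma$ has unit diagonal,
$$\det\hat\Sigma\le\det\hat\Sigma_{WW}\le\det\Omega\le\exp(P)\det\Sigma_{WW}=\exp(P)\det\Sigma\,\det K_{UU}.$$
Lemma 1(b) gives $\log K_{uu}\le(1+g_u)/\tau$. By Hadamard's inequality,
$$\tau(\log\det\hat\Sigma-\log\det\Sigma)\le\tau P+Y.$$
For $u\in A$, Lemma 1(d) gives $\log\Sigma_{uu}\le L$, and hence
$$\log\Sigma_{uu}\le h_u(1+\log\Sigma_{uu})\le(1+L)h_u.$$
For $u\in B$, it gives $\log\Sigma_{uu}\le L+\sum_{v\in\operatorname{cl}(u)}g_v$. Summing and using (9),
$$\tau\mathcal E\le\tau P+Y+(1+L)\eta+LY+mg\le(24+19L)\lambda Y+mg\le(121+95L)\lambda mg.$$
Since $L>6$, this proves (5). ∎

### 3.4. Reaching a feasible matrix

Close to the estimate, the modification (2) is inactive.

**Lemma 3.** *Let $\tau\le1/(8\kappa)$ and $\Sigma\in\mathcal S$. If $\mathcal E\le1/8$, then $q_u\le1-\tau$ for all $u$. Moreover, $\mathcal E\to0$ implies $\Sigma\to\hat\Sigma$.*

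*Proof.* Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $K\hat\Sigma$. We have $\sum_i\nu_i^{-1}=\operatorname{tr}(\hat K\Sigma)=d+\sum_u\hat K_{uu}\xi_u$, so
$$\mathcal E=\sum_i(\log\nu_i+\nu_i^{-1}-1)+\sum_u\{\tau^{-1}\log(1+\xi_u)-\hat K_{uu}\xi_u\}.$$
If $\mathcal E\le1/8$, then (5) gives $\xi_u\le\tau/3$, and every term in both sums is nonnegative. As $\log2-1/2>1/8$, all $\nu_i\le2$, that is, $K\preceq2\hat K$. Thus $s_u\ge1/(2M)\ge4\tau$ and $q_u=1+\xi_u-s_u\le1-\tau$. If $\mathcal E\to0$, the same identity forces every $\nu_i\to1$. ∎

A *round* consists of $d$ updates. In a *complete round* each vertex is visited once, in an arbitrary order. In *random rounds* all vertices are drawn independently and uniformly.

**Theorem 1.** *Let $\mathcal G$ be any graph, and let $S$ be any correlation matrix, of any rank, for which $\hat\Sigma$ exists. Let $\tau\le1/(8\kappa)$, and apply the updates $T_u$ starting from $S+\tau I$.*

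*(i) With complete rounds, there is a finite time after which every iterate is dually feasible and every update coincides with $D_u$. The iterates converge to $\hat\Sigma$.*

*(ii) With random rounds, the same holds with probability one. For $0<\delta<1$, with probability at least $1-\delta$ this time is at most*
$$C\,\frac{m\lambda}{\tau}\,\log\Big(\frac m\tau\Big)\log\Big(\frac d{\tau\delta}\Big)$$
*rounds, where $C$ is an absolute constant.*

*Proof.* The value of $\mathcal E$ never increases. Once it is at most $1/8$, Lemma 3 shows that each update sets its diagonal entry to one. So the required time is reached when every vertex has been visited once more.

For (i), it suffices to show that $\mathcal E\to0$. By (5), the diagonals of the iterates are bounded. Their determinants are bounded away from zero because $F\ge-\log\det\Sigma$. They therefore stay in a compact subset of $\mathcal S$.

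Choose a subsequence of rounds that use the same order and whose initial matrices converge, to $\Sigma^\infty$ say. The decrease of $F$ in these rounds tends to zero. By continuity, the same round started at $\Sigma^\infty$ has no decrease. Lemma 1(a) shows that it never moves $\Sigma^\infty$, so all gains at $\Sigma^\infty$ vanish. By (5), $\mathcal E=0$ at $\Sigma^\infty$. Monotonicity gives $\mathcal E\to0$ along the whole sequence.

For (ii), let $R=120m\lambda L/\tau$. A random update has expected gain $g/d\ge\mathcal E/(dR)$. Initially $\mathcal E\le d\log(1/\tau)+d\le d/\tau$, since $\det\hat\Sigma\le1$. After $N$ rounds, the expectation of $\mathcal E$ is therefore at most $(d/\tau)\exp(-N/R)$. In particular, $\mathcal E\to0$ almost surely.

For $N\ge R\log\{16d/(\tau\delta)\}$, Markov's inequality bounds the probability that $\mathcal E>1/8$ by $\delta/2$. The probability that some vertex is missed in the following $\lceil\log(2d/\delta)\rceil$ rounds is also at most $\delta/2$. ∎

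### 3.5. Removing the tuning parameter

It is not necessary to know $\kappa$. For $j=3,4,\dots$, put $\tau=2^{-j}$, start at $S+\tau I$, and make
$$N_j=\lceil2Cm\tau^{-2}\log(m/\tau)\log(d/\tau)\rceil$$
random rounds. Stop as soon as all diagonal entries equal one.

**Corollary 1.** *If this procedure stops, its output is dually feasible. If a dually feasible matrix exists, it stops with probability one, after an expected number of rounds of order at most*
$$m\kappa^2\log(2m\kappa)\log(2d\kappa).$$
*Each round takes $O(d^2m+dm^3)$ arithmetic operations.*

*Proof.* The first claim holds because the iterates lie in $\mathcal S$, and the last follows from (1) and (2).

Let $j_0$ be least with $2^{j_0}\ge8\kappa$. Theorem 1(ii), with $\delta=\tau$ and $\lambda\le1/\tau$, shows that a stage $j\ge j_0$ fails with probability at most $2^{-j}$. The stages up to $j_0$ take $O(N_{j_0})$ rounds. Since $N_{j+1}\le8N_j$, stage $j_0+i$ contributes at most
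$$N_{j_0}\,8^i\prod_{l=0}^{i-1}2^{-(j_0+l)}\le N_{j_0}\,2^{-i(i-1)/2}$$
rounds in expectation. Summing over $i$ and using $2^{j_0}<16\kappa$ completes the proof. ∎

In particular, the procedure succeeds almost surely as soon as the degrees of freedom reach the maximum likelihood threshold, the least number for which $\hat\Sigma$ exists almost surely. No method can do so with fewer. For $K_{k,k}$, the threshold of Blekherman and Sinn (2019) lowers the requirement from $k+1$ to about $2k^{1/2}$.

A bound on $\kappa$ does not force the rank of $S$ to be large. On a bipartite graph, give the two sides two orthogonal unit vectors. Their Gram matrix has $\hat\Sigma=I$. Nearby correlation matrices of generic rank two thus have $\kappa$ close to one, whatever the colouring number.

## 4. A starting value in closed form

### 4.1. A condition on local linear relations

Let $c\ge1$ be an integer such that every boundary $\operatorname{bd}(v)$ can be split into $c$ independent sets $C_{v1},\dots,C_{vc}$, some possibly empty. We may take $c=1$ if $\mathcal G$ is triangle-free, and $c=k-1$ if it is properly coloured with $k\ge2$ colours.

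We allow a variable to be an exact linear function of its neighbours, provided that this needs large coefficients. Given weights $p_u>0$, the condition is that for every $u\in V$ and $a\in\mathbb R^{\operatorname{cl}(u)}$,
$$S_{\operatorname{cl}(u),\operatorname{cl}(u)}\,a=0,\quad a_u=1\quad\Longrightarrow\quad\sum_{v\in\operatorname{bd}(u)}\frac{p_u}{p_v}\,a_v^2>c.\tag{10}$$

**Theorem 2.** *If (10) holds, then $\hat\Sigma$ exists. A dually feasible matrix is given by formula (11) below, which uses one generalized inverse for each neighbourhood.*

*Proof.* Replace $S_{uv}$ by $(p_up_v)^{1/2}S_{uv}$. Then (10) holds with all weights equal to one, and the scaling can be undone at the end.

Let $(\pi_{uv})_{v\in\operatorname{cl}(u)}$ be the orthogonal projection of $e_u$ onto the range of $S_{\operatorname{cl}(u),\operatorname{cl}(u)}$, and put $\ell_u=\pi_{uu}$. Then
$$\sum_{v\in\operatorname{bd}(u)}\pi_{uv}^2=\ell_u(1-\ell_u).$$
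The number $1-\ell_u$ is the largest value of $a_u^2$ over null vectors of norm at most one. So (10) says that $\ell_u>c/(c+1)$.

Let column $u$ of the $d\times d$ matrix $Z$ be $(S_{\operatorname{cl}(u),\operatorname{cl}(u)})^+e_u$, extended by zeros, where $+$ denotes the Moore–Penrose inverse. Then $SZ+Z^\top S$ has diagonal entries $2\ell_u$, and entry $\pi_{uv}+\pi_{vu}$ on an edge $uv$. We construct a positive definite matrix with these entries. Put
$$y_{vj}=(c+1)^{-1/2}e_v+(c+1)^{1/2}\sum_{u\in C_{vj}}\pi_{uv}e_u,\qquad Q_0=\sum_{v\in V}\sum_{j=1}^cy_{vj}y_{vj}^\top.$$
No set $C_{vj}$ contains an edge, so $(Q_0)_{uv}=\pi_{uv}+\pi_{vu}$ for $uv\in E$. On the diagonal,
$$\varepsilon_u:=2\ell_u-(Q_0)_{uu}=2\ell_u-\frac c{c+1}-(c+1)\ell_u(1-\ell_u)=\{(c+1)\ell_u-c\}\Big(\ell_u+\frac1{c+1}\Big)>0.$$
Let $Q=Q_0+\operatorname{diag}(\varepsilon_u)$ and $\varepsilon=\min_u\varepsilon_u$, and define
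$$\Sigma^0=S+t\,(Q-SZ-Z^\top S),\qquad t=\frac{\varepsilon}{2\operatorname{tr}(Z^\top SZ)}.\tag{11}$$
The trace is positive because $SZ\ne0$. By construction, $\Sigma^0$ agrees with $S$ on the diagonal and the edges. Finally,
$$\Sigma^0=(I-tZ)^\top S(I-tZ)+tQ-t^2Z^\top SZ\succeq(t\varepsilon/2)I.\qquad∎$$

Perturbing $S$ along the matrices of the same rank is also the mechanism behind the criterion of Uhler (2012). Here the perturbation is assembled from neighbourhoods, and no global linear system is solved.

**Corollary 2.** *If $S$ has generic rank $f\ge\operatorname{col}(\mathcal G)$, then (10) holds for suitable weights.*

*Proof.* Number the vertices so that each has fewer than $f$ later neighbours, and let $p_u=\varrho^u$. Suppose that (10) fails at the same $u$ for arbitrarily large $\varrho$. Write $S$ as the Gram matrix of unit vectors $x_v$. In a violating relation $x_u+\sum_va_vx_v=0$, every earlier neighbour has $a_v^2\le c/\varrho$. Letting $\varrho\to\infty$ puts $x_u$ in the span of its later neighbours, contrary to generic rank $f$. ∎

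### 4.2. Choosing the weights

Less extreme weights can share each edge between its endpoints. Let $\operatorname{mad}(\mathcal G)$ be the largest average degree of a subgraph, and let $\varphi(x)=x/(1+x)$. We shall use that $\varphi(\omega x)\le\omega\varphi(x)$ for $\omega\ge1$. For $\gamma=1$, the shares in the next lemma are those of the paired comparison model of Bradley and Terry (1952).

**Lemma 4.** *Let $\gamma\ge1$ and $f_0=\varphi(\gamma)\operatorname{mad}(\mathcal G)$. There are weights, computable in a number of arithmetic operations polynomial in $d$ and $\log\gamma$, such that*
$$\sum_{v\in\operatorname{bd}(u)}\varphi(\gamma p_v/p_u)\le f_0+1\qquad(u\in V).$$

*Proof.* For $x>0$,
$$\varphi(\gamma x)+\varphi(\gamma/x)=1+\frac{\gamma^2-1}{1+\gamma(x+1/x)+\gamma^2}\le2\varphi(\gamma).\tag{12}$$
Call the sum in the lemma the load of $u$. Start with unit weights. While some load exceeds $f_0+1$, multiply the weight of that vertex by $(f_0+1)/(f_0+1/2)$. Its load remains above $f_0+1/2$, and raising other weights can only increase it. So every vertex of weight greater than one has load above $f_0+1/2$.

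Suppose that a nonempty set $A$ of such vertices has all its weights more than $2\gamma d$ times every weight outside $A$. By (12), its total load is at most $f_0|A|+|A|/2$, a contradiction. Taking $A=V$ shows that the smallest weight stays at one. Other choices of $A$ show that consecutive ordered weights have ratio at most $2\gamma d$. No weight therefore exceeds $(2\gamma d)^d$, and the process stops after $O\{d^3\log(2\gamma d)\}$ steps. ∎

### 4.3. Existence with fewer observations

We use the escape theorem of Gordon (1988), in the form obtained by combining his comparison inequality with Gaussian concentration. Let $T$ be a closed subset of the unit sphere in $\mathbb R^k$. Its width $w(T)$ is the expectation of $\max_{x\in T}x^\top z$ for standard normal $z$. If $t>0$ and $w(T)+t<(f-1)^{1/2}$, then the null space of an $f\times k$ standard normal matrix meets $T$ with probability at most $\exp(-t^2/2)$.

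**Theorem 3.** *Let $S$ be the empirical correlation matrix, with $f$ degrees of freedom, of a sample from a nonsingular Gaussian distribution. Suppose that, for some $0<\sigma\le1$,*
$$\operatorname{var}(X_u\mid X_{\operatorname{bd}(u)})\ge\sigma^2\operatorname{var}(X_u)\qquad(u\in V).$$
*Let $0<\delta<1$. If*
$$f^{1/2}\ge\Big\{\frac{c}{c+\sigma^2}\operatorname{mad}(\mathcal G)\Big\}^{1/2}+26\{\log(4d/\delta)\}^{1/2},$$
*then, with probability at least $1-\delta$, condition (10) holds for the weights of Lemma 4 with $\gamma=c/\sigma^2$. On this event $\hat\Sigma$ exists and (11) gives a starting value.*

*Proof.* We may assume that the distribution has unit variances; call its covariance matrix $\Sigma^*$. Then $S$ is the Gram matrix of the vectors $x_u/\|x_u\|$, where the $x_u$ are the rows of a $d\times f$ matrix with independent $N(0,\Sigma^*)$ columns. Put $t=\{2\log(4d/\delta)\}^{1/2}>1$. The hypothesis gives $f^{1/2}\ge f_0^{1/2}+18t$.

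By Gaussian concentration, with probability at least $1-\delta/2$ all $\|x_u\|$ are within $2t$ of $f^{1/2}$. Their ratios are then at most $\omega=1+8tf^{-1/2}\le3$. On this event, failure of (10) at $u$ gives a nontrivial relation $\sum_va_vx_v=0$ with $a$ in the cone
$$\mathcal C_u=\Big\{a\in\mathbb R^{\operatorname{cl}(u)}:\sum_{v\in b}\Lambda_va_v^2\le\sigma^2a_u^2\Big\},\qquad\Lambda_v=\frac{p_u}{\gamma\omega^2p_v}.$$
Apply Gordon's theorem to the unit vectors in $(\Sigma^*_{\operatorname{cl}(u),\operatorname{cl}(u)})^{1/2}\mathcal C_u$. Their width is
$$w_u=\mathbb E\max\{a^\top X:a\in\mathcal C_u,\ \operatorname{var}(a^\top X)=1\},$$
where $X$ is one observation restricted to $\operatorname{cl}(u)$.

Write $X=X'+\zeta e_u$, where $\zeta=X_u-\mathbb E(X_u\mid X_b)$. Then $\zeta$ is independent of $X'$ and has variance $\sigma_u^2\ge\sigma^2$. Let $\Psi$ be the covariance matrix of $X'$, and let $\Lambda$ be diagonal, with entries $\Lambda_v$ on $b$ and zero at $u$. Every $a$ in the maximum satisfies
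$$1=a^\top\Psi a+\sigma_u^2a_u^2\ge a^\top(\Psi+\Lambda)a,\qquad|a_u|\le1/\sigma_u.$$
Consequently,
$$a^\top X\le|\zeta|/\sigma_u+\{X'^\top(\Psi+\Lambda)^{-1}X'\}^{1/2}.$$
The inverse exists unless $X'_u=0$, in which case coordinate $u$ is omitted from the last term.

For $v\in b$ we have $\{(\Psi+\Lambda)^{-1}\}_{vv}\ge1/(1+\Lambda_v)$. Since $1/(1+\Lambda_v)=\varphi(\omega^2\gamma p_v/p_u)$, Lemma 4 yields
$$\operatorname{tr}\{\Psi(\Psi+\Lambda)^{-1}\}=\operatorname{tr}\{I-\Lambda(\Psi+\Lambda)^{-1}\}\le1+\sum_{v\in b}\frac1{1+\Lambda_v}\le1+\omega^2(f_0+1).$$
By Jensen's inequality and $f_0\le f$,
$$w_u\le1+\omega(f_0^{1/2}+2)\le f_0^{1/2}+8t+7.$$
Thus $w_u+t<f^{1/2}-1\le(f-1)^{1/2}$, and a relation in $\mathcal C_u$ occurs with probability at most $\delta/(4d)$. A union bound over $u$ completes the proof. ∎

The distribution in Theorem 3 need not be Markov with respect to $\mathcal G$. For a $k$-regular triangle-free graph with $k/\log d\to\infty$, about $k/(1+\sigma^2)$ degrees of freedom suffice, whereas the colouring condition asks for $k+1$. The saving is a fixed fraction for every fixed $\sigma>0$, and it approaches one half as the dependence becomes weak.

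Uhler's (2012) criterion requires the diagonal and edge entries of a generic matrix of rank $f$ to be algebraically independent. Counting parameters in a subgraph shows that this needs $f\ge1+\operatorname{mad}(\mathcal G)/2$. For independent variables, Theorem 3 reaches this count asymptotically on every triangle-free graph with $\operatorname{mad}(\mathcal G)/\log d\to\infty$. Its conclusion holds with high probability rather than almost surely.

## 5. Discussion

The colouring number marks exactly where the original updates, started at a matrix of generic rank, cease to find a starting value. With the modification (2), the only remaining obstacle is nonexistence of the estimate. When the degree and $\kappa$ are bounded, the expected work is $O(d^2\log d)$, within a logarithmic factor of the size of the output.

We do not know whether the factor $m\kappa^2$ in Corollary 1, or the fraction $c/(c+\sigma^2)$ in Theorem 3, is best possible. For complete rounds we have proved finite termination but no bound on the number of rounds. The numerical constants are conservative, and we have not carried out an empirical comparison.
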